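# The Minimax Exponent of Multi-Source Monge Alignment for Well-Conditioned Gaussian Signals in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monge Alignment transports every recording to a common reference: the Wasserstein barycenter of $K$ source domains, or its one-step approximation. The error bounds of Gnassounou et al. (2024) do not decrease with $K$. We determine how much any method can gain from additional domains. Each domain supplies $n$ independent centered Gaussian samples on $d$ channels, with covariance between $I/\kappa$ and $I$. Suppose that $\kappa>1$ is fixed, $d/n\to\gamma\in(0,\infty)$, $K\to\infty$ and $\log K=o(d)$. Then the minimax error for either reference, in normalized Frobenius norm, is $K^{-\alpha(\gamma,\kappa)+o(1)}$. The exponent is $1/2$ for $\gamma\le1$. For $\gamma>1$ it is an explicit ratio of elliptic integrals, strictly between $0$ and $1/2$. The lower bound also holds in operator norm. It loses no power of the dimension, so it applies however slowly $K$ grows.

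## 1 Introduction

Multi-source domain adaptation often relies on many subjects, each recorded briefly. This raises the question of how far more subjects can compensate for short recordings.

**Monge Alignment and the number of domains.** Gnassounou et al. [1] estimate one covariance per source, form a reference from these estimates, and transport each new domain to it. Building on [2], they bound the error of the mapping by a target term plus a source term. The source term is an average of single-domain errors, so it does not improve with $K$. One might hope that debiasing gains a factor $K^{-1/2}$. We show that this hope fails when the number of channels exceeds the number of samples by any fixed factor.

**Barycenters from two-level samples.** When source covariances are drawn from a population and observed exactly, their barycenter can be estimated at rate $K^{-1/2}$ [3, 4]. The closest work with finitely many samples per source concerns nonparametric distributions on the line [5, 6, 7]. There, Bourarach, Heck and Patilea [7] show that additional sources bring a parametric gain, a logarithmic gain or no gain, depending on the regime. For Gaussians, [8] constructs an unbiased estimator of the squared distance between two distributions. We know of no earlier determination of the exponent in $K$ for Gaussian barycenters with $d>n$.

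Several ideas used below are established. Pairing polynomial approximation with nearly indistinguishable priors goes back to [9, 10]. Kong and Valiant [11] estimate spectral moments by products over distinct samples. Polyanskiy, Suresh and Wu [12] use complex analysis to find a similar change of exponent in population recovery.

**Contributions.** In the regime stated in the abstract, we provide:

- The exact minimax exponent, both for the one-step reference analyzed in [1] and for the exact barycenter.
- A lower bound based on a conjugate prior. The prior hides order $(d/\log K)^2$ parameters, and the informative part of the data remains conditionally Gaussian.
- An estimator attaining the exponent, and an extension to spatio-temporal signals with real, bandwise constant cross-spectra.

**Paper outline.** Section 2 describes the model. Section 3 states and discusses the results. All proofs are in the Supplementary Materials.

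**Notations.** Our $d,n,K$ are $n_c,n_\ell,n_d$ in [1]. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a $d\times d$ matrix, $\|A\|_{\rm av}=d^{-1/2}\|A\|_F\le\|A\|$, with inner product $\langle\cdot,\cdot\rangle_{\rm av}$. Positive constants $c,C$ may depend on fixed parameters, but never on $d,n,K$. We set
$$\mathcal C=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I\},\qquad b=1-1/\kappa .$$

## 2 Monge Alignment with many sources

### 2.1 Monge mapping and barycenter for Gaussian distributions

The Monge mapping from $\mathcal N(0,S)$ to $\mathcal N(0,\Sigma)$ is the matrix
$$T(S,\Sigma)=S^{-1/2}(S^{1/2}\Sigma S^{1/2})^{1/2}S^{-1/2}=\frac1\pi\int_0^\infty(\Sigma^{-1}+tS)^{-1}\frac{dt}{\sqrt t}.\tag{1}$$
Let $\Pi$ be a law on $\mathcal C$. Its *exact barycenter* is the unique positive definite solution $S$ of $\mathbb E_\Pi T(S,\Sigma)=I$, and it lies in $\mathcal C$ [4, 13]. Its *one-step reference* is
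$$M^{1/2}\,\mathbb E_\Pi T(M,\Sigma)\,M^{1/2},\qquad M=\mathbb E_\Pi\Sigma .$$
This is one fixed-point iteration from the Euclidean mean, as in [1]. We write $\overline\Sigma(\Pi)$ for either reference. Both are homogeneous of degree one and equivariant under orthogonal conjugation.

**Lemma 1 (Regularity).** *On $\mathcal C\times\mathcal C$, with constants independent of $d$:*

1. *$T$ and its derivatives of each order are bounded in operator norm, and $T$ is Lipschitz for $\|\cdot\|_{\rm av}$.*
2. *$\langle T(S,\Sigma)-T(S',\Sigma),S-S'\rangle_{\rm av}\le-c_0\|S-S'\|_{\rm av}^2$, with $c_0=1/(2\sqrt\kappa)$.*
3. *If $\Pi_K$ is the empirical law of $K$ independent draws from $\Pi$, then $\mathbb E\|\overline\Sigma(\Pi_K)-\overline\Sigma(\Pi)\|_{\rm av}^2\le C/K$.*

### 2.2 Statistical model

We use the spatial model of [1], with no sign restriction on the covariance entries. The recordings $X_1,\dots,X_K\in\mathbb R^{d\times n}$ are independent. The columns of $X_k$ are independent $\mathcal N(0,\Sigma_k)$, with $\Sigma_k\in\mathcal C$ unknown. The minimax risk is
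$$\mathcal R=\inf_{\widehat S}\ \sup_{\Sigma_1,\dots,\Sigma_K\in\mathcal C}\Big(\mathbb E\big\|\widehat S-\overline\Sigma(\Pi_K)\big\|_{\rm av}^2\Big)^{1/2},\qquad \Pi_K=\frac1K\sum_k\delta_{\Sigma_k}.$$
Estimators may be randomized and may depend on $\kappa$.

## 3 Minimax bounds for Monge Alignment

### 3.1 Spatial signals

Set $\alpha(\gamma,\kappa)=1/2$ for $\gamma\le1$. For $\gamma>1$, set
$$\alpha(\gamma,\kappa)=\frac{J(1)}{2J(\sqrt\gamma)},\qquad J(s)=\int_b^s\frac{d\theta}{\sqrt{\theta(\theta-b)(\gamma-b\theta)}}.\tag{2}$$
This function is continuous in $\gamma$.

**Theorem 2 (Minimax exponent).** *Fix $\kappa>1$ and $\gamma\in(0,\infty)$. Along any sequence with $d/n\to\gamma$, $K\to\infty$ and $\log K=o(d)$, and for either reference,*
$$\mathcal R=K^{-\alpha(\gamma,\kappa)+o(1)} .$$

For example, $\alpha(2,10)\approx0.22$. With twice as many channels as samples and $\kappa=10$, accuracy $\varepsilon$ therefore takes about $\varepsilon^{-4.5}$ domains instead of $\varepsilon^{-2}$. For fixed $\gamma>1$ and large $\kappa$, the exponent is of order $\kappa^{-1/2}$.

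**Consequence for the mapping.** Suppose that the target covariance $\Sigma_t\in\mathcal C$ is known, which removes the target term of [1]. The mapping $A=T(\Sigma_t,\overline\Sigma)$ and the reference $\overline\Sigma=A\Sigma_tA$ are Lipschitz functions of each other. So Theorem 2 also gives the minimax error for $A$. Since $\|\cdot\|\ge\|\cdot\|_{\rm av}$, no estimator can have a source term smaller than $K^{-\alpha-o(1)}$ in the operator norm used in [1].

**Comparison with the plug-in estimator.** Take $\gamma>1$ and all $\Sigma_k=I$. Let $\widehat M$ be the mean of the sample covariances $\widehat\Sigma_k$. Each $\widehat\Sigma_k$ has rank at most $n$, so the estimator of [1] has trace at most
$$\frac1K\sum_k\big(n\operatorname{tr}\widehat M\widehat\Sigma_k\big)^{1/2}\le\big(n\operatorname{tr}\widehat M^2\big)^{1/2}.$$
Since $\mathbb E\operatorname{tr}\widehat M^2=d(1+o(1))$, its error is at least $1-\gamma^{-1/2}-o(1)$. The plug-in estimator is thus inconsistent, while the minimax error decays polynomially.

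### 3.2 Spatio-temporal signals

Consider the block-circulant model of [1], with signal length $n_\ell=fn$. Split the real Fourier basis into $f$ known bands of $n$ vectors, keeping the sine and cosine of each frequency together. Measure the error by the normalized Frobenius norm of the full spatio-temporal matrix.

**Corollary 3 (Bandwise constant spectra).** *Fix $\kappa>1$. Suppose that each source cross-spectrum is real, constant on each band, and takes values in $\mathcal C$. If $fd/n_\ell\to\gamma\in(0,\infty)$, $K\to\infty$ and $\log K=o(d)$, then the minimax error for either reference is $K^{-\alpha(\gamma,\kappa)+o(1)}$.*

The exponent $1/2$ therefore survives up to spectral resolution $f\sim n_\ell/d$, and is lost at any larger multiple of it.

### 3.3 Origin of the exponent

By (1), estimating a mapping reduces to estimating inverse covariances. These are the function $1/(1-\theta)$ applied to $I-\Sigma$. A polynomial approximation has bias governed by its error on $[0,b]$, and variance governed by its size on the circle $|\theta|=\sqrt\gamma$. When $\gamma>1$, this circle encloses the pole. The resulting trade-off is set by the harmonic measure of the circle, seen from the pole, in the disc slit along $[0,b]$. This harmonic measure equals $2\alpha$.

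The lower bound uses the conformal image of this picture in the plane of sample eigenvalues. We encode a hidden matrix through a rational function $h$. The likelihood sees $h$ only near the Marchenko–Pastur bulk. The reference also sees $h$ near zero, where it can be much larger.

## 4 Conclusions

For well-conditioned Gaussian sources in the proportional regime, with subexponentially many domains, Theorem 2 gives the best possible power of $K$ in the source error of Monge Alignment. We have not determined the subpolynomial factor. In operator norm, we claim only the lower bound.

## 5 Supplementary Materials

### 5.1 Proof of Lemma 1: regularity

On $\mathcal C\times\mathcal C$, the matrix $Z_t=(\Sigma^{-1}+tS)^{-1}$ lies between $(\kappa+t)^{-1}I$ and $(1+t/\kappa)^{-1}I$. Differentiating (1) under the integral gives part 1. The derivative in $S$ is
$$H\mapsto-\frac1\pi\int_0^\infty Z_tHZ_t\sqrt t\,dt .$$
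This map is self-adjoint, with eigenvalues at most $-\pi^{-1}\int_0^\infty\sqrt t\,(\kappa+t)^{-2}dt=-c_0$. This proves part 2.

For the exact barycenter $S=\overline\Sigma(\Pi)$, part 2 gives
$$c_0\|\overline\Sigma(\Pi_K)-S\|_{\rm av}\le\Big\|\frac1K\sum_kT(S,\Sigma_k)-I\Big\|_{\rm av}.$$
The right side has mean square at most $C/K$. For the one-step reference, use the Lipschitz property to replace the empirical mean by $M$. What remains is again an average of bounded independent matrices. ∎

### 5.2 Classical facts

**(F1) Green equilibrium measure [14].** Let $R>1$. Let $\omega_R$ be the harmonic function on $\{|\theta|<R\}\setminus[0,b]$ with boundary values $0$ on $[0,b]$ and $1$ on the circle. There are $\Lambda_R>0$ and a probability measure $\sigma$ on $[0,b]$ such that, on the closed disc,
$$\int\log\Big|\frac{R(\theta-u)}{R^2-u\theta}\Big|\,d\sigma(u)=-\Lambda_R\big(1-\omega_R(\theta)\big).$$

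**(F2) Two intervals [14].** Let $\mathcal F<\mathcal E$ be disjoint compact intervals. Let $\omega$ be continuous on the Riemann sphere, equal to $0$ on $\mathcal F$ and $1$ on $\mathcal E$, and harmonic elsewhere. There are probability measures $\sigma_{\mathcal E},\sigma_{\mathcal F}$ with these supports and continuous logarithmic potentials, and constants $U_0$ and $\Lambda>0$, such that
$$\int\log|x-u|\,d(\sigma_{\mathcal E}-\sigma_{\mathcal F})(u)=U_0-\Lambda\omega(x).$$
By the Schwarz–Christoffel formula, in the gap between the intervals $\omega'(x)$ is proportional to $\prod_e|x-e|^{-1/2}$, where $e$ runs over the four endpoints. This formula extends to an infinite endpoint, whose factor is omitted.

Reflection in the circle turns (F1) into the problem for the two intervals $[0,b]$ and $[R^2/b,\infty]$. Hence
$$\omega_R(1)=2\alpha(R^2,\kappa).\tag{3}$$

**(F3) Gaussian matrices [15, 16].** Let $Z$ be a standard Gaussian $D\times n$ matrix with $D/n\to\gamma>1$, and put $\lambda_\pm=(1\pm\gamma^{-1/2})^2$. The extreme eigenvalues of $Z^\top Z/D$ converge to $\lambda_\pm$. The spectral distribution of $ZZ^\top/D$ converges weakly to the Marchenko–Pastur law $\rho$, which has mass $1-1/\gamma$ at zero and the rest on $[\lambda_-,\lambda_+]$. In both statements, any fixed deviation has probability at most $e^{-cD}$ for large $D$.

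The function
$$x(\theta)=1+\frac1\gamma-\frac\theta\gamma-\frac1\theta$$
maps $\{|\theta|<\sqrt\gamma\}$ conformally onto the complement of $[\lambda_-,\lambda_+]$ in the sphere. It satisfies $x(1)=0$ and
$$\int\frac{d\rho(u)}{u-x(\theta)}=\frac\theta{1-\theta}.\tag{4}$$
Taking $\theta<0$ and $0<\theta<b$, respectively, gives
$$\int\frac{d\rho(u)}{e-u}<1\quad(e>\lambda_+),\qquad \int\frac{d\rho(u)}{z+u}<\kappa-1\quad(z>-x(b)).\tag{5}$$

**(F4) Packing [17].** For every large even $r$, there is a set $\mathcal V$ of at least $e^{cr^2}$ symmetric orthogonal $r\times r$ matrices with trace zero and pairwise Frobenius distances at least $c\sqrt r$.

We also use the following bound. Two centered Gaussians with covariances $C_1,C_2\succeq\lambda I$ have Kullback–Leibler divergence at most $\|C_1-C_2\|_F^2/(2\lambda^2)$.

### 5.3 Proof of Theorem 2: upper bound

#### 5.3.1 Polynomials of a covariance

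Write $\|p\|_R=\max_{|\theta|=R}|p(\theta)|$.

**Lemma 4.** *Let $p$ be a real polynomial of degree $k\le m$. Let $R>1$ satisfy $R^2\ge(d+2k)/(m-k+1)$. From $m$ independent samples $x_i\sim\mathcal N(0,\Gamma)$, with $\Gamma\in\mathcal C$, one can form an estimator $\widehat p$ such that*
$$\mathbb E\widehat p=p(I-\Gamma),\qquad \mathbb E\|\widehat p\|_{\rm av}^2\le\kappa^2(k+1)\|p\|_R^2 .$$

*Proof.* Replace each monomial $\theta^l$ by the average of $(I-x_{i_1}x_{i_1}^\top)\cdots(I-x_{i_l}x_{i_l}^\top)$ over tuples of distinct indices. The result is unbiased.

Work in a basis where $\Gamma=\operatorname{diag}(\sigma_a)$, and put $\theta_a=1-\sigma_a$. Write $x_ix_i^\top=\Gamma+\Gamma^{1/2}\eta_i\Gamma^{1/2}$. Expanding in the centered matrices $\eta_i$ gives an orthogonal decomposition $\widehat p=\sum_{j=0}^k(-1)^jU_j$. Here $U_0=p(I-\Gamma)$ and, for $j\ge1$,
$$(U_j)_{a_0a_j}=\frac1{m^{\underline j}}\sum_{i_1,\dots,i_j\ \rm distinct}\ \sum_{a_1,\dots,a_{j-1}}p[\theta_{a_0},\dots,\theta_{a_j}]\,\frac{\prod_{l=0}^j\sigma_{a_l}}{\sqrt{\sigma_{a_0}\sigma_{a_j}}}\ \prod_{l=1}^j(\eta_{i_l})_{a_{l-1}a_l}.$$
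Brackets denote divided differences, and $m^{\underline j}=m(m-1)\cdots(m-j+1)$. Since $R-\theta_a\ge R\sigma_a$, Cauchy's formula bounds the coefficient of each product of $\eta$'s in the inner sum by $\kappa R^{-j}\|p\|_R$.

In $\mathbb E\|U_j\|_F^2$, only pairs of tuples that are permutations of each other contribute. Moreover,
$$\mathbb E\,\eta_{ab}\eta_{a'b'}=\mathbf 1_{a=a',\,b=b'}+\mathbf 1_{a=b',\,b=a'}.$$
Hence
$$\mathbb E\|U_j\|_F^2\le\kappa^2R^{-2j}\|p\|_R^2\,\mathcal W_j/m^{\underline j}.$$
Here $\mathcal W_j$ counts walks $(a_0,\dots,a_j)$ together with a way of reordering and reorienting their steps into a second walk from $a_0$ to $a_j$.

Give each step two half-edges, and add one half-edge at the start and one at the end. A vertex visited $n_v$ times then carries $2n_v$ half-edges. The second walk is determined by how it pairs the half-edges at each vertex. With $\xi\sim\mathcal N(0,I_d)$, this gives
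$$\mathcal W_j\le\sum_{a_0,\dots,a_j}\prod_v(2n_v-1)!!=\mathbb E|\xi|^{2j+2}=d(d+2)\cdots(d+2j).$$
The condition on $R$ now yields $\mathbb E\|U_j\|_{\rm av}^2\le\kappa^2\|p\|_R^2$ for every $j$. ∎

#### 5.3.2 Choice of the polynomial

Fix $R^2>\max(\gamma,1)$ and put $\alpha'=\alpha(R^2,\kappa)$. Let $L=\lceil\log K/(2\Lambda_R)\rceil$, and let $u_1,\dots,u_L$ be equally spaced quantiles of the measure in (F1). Define
$$\mathcal B(\theta)=\prod_{j=1}^L\frac{R(\theta-u_j)}{R^2-u_j\theta},\qquad q(\theta)=\frac{1-\mathcal B(\theta)/\mathcal B(1)}{1-\theta}.$$
On the circle of radius $R$ we have $|\mathcal B|=1$. By weak convergence and (3), $\mathcal B(1)=K^{-1/2+\alpha'+o(1)}$.

We also have $|\mathcal B|\le K^{-1/2+o(1)}$ uniformly on $[0,b]$. To see this, truncate the logarithmic kernel from below and use weak convergence. Then remove the truncation by Dini's theorem, which applies because the potential is continuous.

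The function $q$ is holomorphic for $|\theta|<R^2/b$, and it is at most $C^L$ on a fixed circle of radius slightly larger than $R$. A Taylor truncation $p$ of degree $O(\log K)$ therefore satisfies
$$\max_{[0,b]}\Big|p(\theta)-\frac1{1-\theta}\Big|\le K^{-\alpha'+o(1)},\qquad\|p\|_R\le K^{1/2-\alpha'+o(1)}.\tag{6}$$

#### 5.3.3 Estimating one mapping

Let $S\in\mathcal C$ be given, and let $X$ be a recording with covariance $\Sigma$. Set aside a small fixed fraction of its columns, with sample covariance $\widehat\Sigma$. Then $\mathbb E\widehat\Sigma^2\preceq CI$. Choose the fraction so that the number $m$ of remaining columns satisfies $\lim d/m<R^2$. Since $\log K=o(d)$, Lemma 4 applies to $p$ eventually.

Put $P_t=(S^{-1}+tI)^{-1/2}$ and $\Gamma_t=P_t(S^{-1}+t\Sigma)P_t$. Then $\Gamma_t\in\mathcal C$, and
$$(\Sigma^{-1}+tS)^{-1}=S^{-1}P_t\Gamma_t^{-1}P_t\Sigma .$$
With independent standard Gaussians $\xi_i$, the vectors $P_t(S^{-1/2}\xi_i+\sqrt t\,x_i)$ have covariance $\Gamma_t$. Let $\widehat p_t$ be the estimator of Lemma 4 built from them. Define $\widehat T(S,X)$ as the symmetric part of
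$$\frac1\pi\int_0^\infty S^{-1}P_t\,\widehat p_t\,P_t\,\widehat\Sigma\,\frac{dt}{\sqrt t}.$$
Since $\|P_t\|^2\le1/(1+t)$, Minkowski's inequality and (6) give, uniformly in $S,\Sigma\in\mathcal C$,
$$\|\mathbb E\widehat T-T(S,\Sigma)\|_{\rm av}\le e_K,\qquad\mathbb E\|\widehat T\|_{\rm av}^2\le Ke_K^2,\tag{7}$$
where $e_K=K^{-\alpha'+o(1)}\ge K^{-1/2}$.

#### 5.3.4 Combining the domains

Put the domains in uniformly random order.

*One-step reference.* Project the pooled sample covariance of the first half onto $\mathcal C$, obtaining $\widehat M$. Then $\mathbb E\|\widehat M-M\|_{\rm av}^2\le C/K$. Average $\widehat M^{1/2}\widehat T(\widehat M,X_k)\widehat M^{1/2}$ over the second half.

By (7), replacing $\widehat T$ by $T$ in this average costs $Ce_K$ in root mean square. Replacing $\widehat M$ by $M$, and then the random half by all domains, costs $C/\sqrt K$.

*Exact barycenter.* Call it $S_*$. Starting from $S_1=I$, set, for $j\le K/2$,
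$$S_{j+1}=\operatorname{proj}_{\mathcal C}\Big(S_j+\frac{2}{c_0(j+1)}\big(\widehat T(S_j,X_{(j)})-I\big)\Big).$$
The bounded matrices $T(S_*,\Sigma_k)-I$ sum to zero. At step $j$, the unused domains form a uniform subset of size at least $K/2$. The average of these matrices over the unused domains therefore has mean square at most $C/K$.

Let $\Delta_j=\mathbb E\|S_j-S_*\|_{\rm av}^2$. Conditioning on the past and using Lemma 1(2), (7) and Young's inequality, we get
$$\Delta_{j+1}\le\frac{j-1}{j+1}\Delta_j+\frac{Ce_K^2}{j+1}+\frac{CKe_K^2}{(j+1)^2}.$$
Multiply by $j(j+1)$ and sum. The last iterate has mean square error at most $Ce_K^2$.

In both cases $\mathcal R\le K^{-\alpha'+o(1)}$. Letting $R^2\downarrow\max(\gamma,1)$ proves the upper bound. ∎

### 5.4 Proof of Theorem 2: preparations for the lower bound

For $\gamma\le1$, use (F4) with $r=2\lfloor d/2\rfloor$. Take all sources equal to $\frac{1+1/\kappa}2I+\beta\operatorname{diag}(V,0)$, with $V\in\mathcal V$. The divergences are at most $CKnd\beta^2$. Fano's inequality with $\beta=c/\sqrt K$ gives $\mathcal R\ge c'/\sqrt K$.

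From now on $\gamma>1$, and $\alpha=\alpha(\gamma,\kappa)<1/2$. All estimates hold sufficiently far along the sequence.

We will draw the sources independently from one of finitely many laws on $\mathcal C$. Suppose that the references of these laws are $\Delta$-separated in $\|\cdot\|_{\rm av}$. Suppose also that every test for the law has average error probability at least $1/4$. Then Lemma 1(3) gives
$$\mathcal R\ge\Delta/4-C/\sqrt K.\tag{8}$$

#### 5.4.1 A rational function

Fix $\epsilon>0$ with $\alpha+5\epsilon<1/2$. Put $N=\lceil1/\epsilon\rceil$ and $\epsilon'=1/(3N)$. We will show that $\mathcal R\ge K^{-\alpha-5\epsilon}$.

Choose intervals
$$\mathcal E=[e_-,e_+]\ \text{ with }\ 0<e_-<\lambda_-<\lambda_+<e_+,\qquad \mathcal F=[-z_+,-z_-]\subset(-\infty,x(b)).$$
The substitution $x=x(\theta)$ turns
$$\frac{dx}{\sqrt{(x-x(b))(\lambda_--x)(\lambda_+-x)}}$$
into a constant multiple of the differential in (2). So, in (F2), $\omega(0)\to2\alpha$ as $\mathcal E$ shrinks to $[\lambda_-,\lambda_+]$ and $\mathcal F$ fills $(-\infty,x(b))$. Fix the intervals so that $\omega(0)\le2\alpha+\epsilon$. Set
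$$L=\big\lceil(\tfrac12+\epsilon)\Lambda^{-1}\log K\big\rceil,\qquad\bar\alpha=(\tfrac12+\epsilon)\,\omega(0)\le\alpha+2\epsilon .$$

The next lemma is the classical construction for Zolotarev's problem, with a bound on the residues.

**Lemma 5.** *There are a fixed $\varsigma\in(0,\min(e_-,z_-))$ and functions*
$$h(x)=\sum_{a=0}^L\frac{\mu_a}{x+z_a},\qquad z_a\in[z_-,z_+],\qquad\sum_a|\mu_a|\le1,$$
*such that $h\ge0$ on $[0,e_-]$ and*
$$\max_{\mathcal E}|h|\le K^{-(1+\epsilon)/2},\qquad\min_{[0,\varsigma]}h\ge K^{-\bar\alpha-\epsilon'},\qquad\max_{\mathcal U}|h|\le K^{-\bar\alpha+\epsilon'}.$$
*Here $\mathcal U$ is the closed complex $\varsigma$-neighborhood of $[0,e_+]$.*

*Proof.* Let $e_1,\dots,e_L$ be the $a/L$-quantiles of $\sigma_{\mathcal E}$. Let $-z_0,\dots,-z_L$ be those of $\sigma_{\mathcal F}$, including both endpoints. Start from
$$\widetilde h(x)=e^{-LU_0}\,\frac{\prod_{a=1}^L(e_a-x)}{\prod_{a=0}^L(x+z_a)},$$
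which is positive in the gap. As in Section 5.3.2,
$$L^{-1}\log|\widetilde h|\le-\Lambda\omega+o(1)$$
uniformly on compact sets disjoint from $\mathcal F$. Equality holds on compact sets that also avoid $\mathcal E$.

To bound the residue at $-z_a$, compare each quantile cell with its endpoint farther from $-z_a$. This gives
$$\sum_{j\ne a}\log|z_j-z_a|\ge L\int\log|u+z_a|\,d\sigma_{\mathcal F}(u).$$
Since $\omega=0$ on $\mathcal F$, every residue has modulus at most $e^{o(L)}$. Dividing by a factor $e^{o(L)}$ therefore ensures $\sum|\mu_a|\le1$.

Finally, $\omega$ is continuous, equals $1$ on $\mathcal E$, and is at least $\omega(0)$ on $[0,e_+]$. The three bounds follow for small $\varsigma$. ∎

#### 5.4.2 A positivity property

**Lemma 6.** *Fix $c_1>0$. There are $t_0,c>0$ with the following property. Let $t\ge0$, and let $\varrho$ be a positive measure with compact support in $[0,e_+)$ such that*
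$$\varrho(\mathbb R)\le\frac1{1+t},\qquad\varrho(\{0\})\ge\frac{c_1}{1+t},\qquad\int\frac{d\varrho(u)}{e_+-u}<1.$$
*Put $s(z)=\int d\varrho(u)/(z+u)$. Then $s(z)/(1+s(z))=\int d\nu(x)/(z+x)$ for a positive measure $\nu$ on $[0,e_+]$ of mass at most $1$, and*
$$\sum_a\mu_a\frac{s(z_a)}{1+s(z_a)}\ge\frac{c\,\mathbf 1_{t\ge t_0}}{1+t}K^{-\bar\alpha-\epsilon'}-K^{-1/2}.$$

*Proof.* Let $\mathsf M$ be multiplication by $u$ on $L^2(\varrho)$, and let $v$ be the constant function $1$. By the Sherman–Morrison formula,
$$\frac{s(z)}{1+s(z)}=\big\langle v,(z+\mathsf M+vv^*)^{-1}v\big\rangle .$$
Let $\nu$ be the spectral measure of $\mathsf M+vv^*$ at $v$. It has the same mass as $\varrho$. The third assumption gives $\mathsf M+vv^*\preceq e_+I$, so $\nu$ is supported in $[0,e_+]$.

At $z=1/(1+t)$ we have $s(z)\ge c_1$. Therefore
$$\frac{c_1}{1+c_1}\le(1+t)\,\nu([0,\varsigma])+\frac1{\varsigma(1+t)}.$$
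This shows that $\nu([0,\varsigma])\ge c/(1+t)$ for $t\ge t_0$. The sum in the statement equals $\int h\,d\nu$, and Lemma 5 completes the proof. ∎

### 5.5 Proof of Theorem 2: lower bound for $K\le d^N$

#### 5.5.1 A conjugate prior

Fix a small $\eta>0$. Put $r=2\lfloor\eta d/(2L+2)\rfloor$ and $D=d-r$. Then $r\asymp d/L\to\infty$ and $D/n\to\gamma$.

Draw $G=[G_0,\dots,G_L]$, with blocks $G_a\in\mathbb R^{D\times r}$, from the density proportional to
$$\det(I+GG^\top)^{-n/2}\exp\Big(-\frac D2\sum_az_a\|G_a\|_F^2\Big).\tag{9}$$
Put $\Theta=I+GG^\top$. Given $G$, let $X\in\mathbb R^{D\times n}$ have independent $\mathcal N(0,\Theta^{-1})$ columns, and put $W=XX^\top/D$.

The determinant in (9) cancels the one in the density of $X$. Consequently, **given $X$, the columns of $G$ are independent centered Gaussians**. Those of $G_a$ have covariance $A(z_a)$, where
$$A(z)=D^{-1}(z+W)^{-1}.$$

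By (5), we can fix $\kappa_1<\kappa$ with $\int d\rho(u)/(z_-+u)<\kappa_1-1$. We claim that, for small $\eta$, the following event has probability at least $1-e^{-cd}$:
$$\operatorname{spec}(X^\top X/D)\subset(e_-,e_+),\qquad D^{-1}\operatorname{tr}(e_+-W)^{-1}<1,\qquad\|G\|^2\le\kappa_1-1.\tag{10}$$

Write $X=\Theta^{-1/2}Z$, with $Z$ standard and independent of $G$. Let $P$ project onto the orthogonal complement of the columns of $G$, of which there are at most $\eta d$. Then
$$Z^\top PZ\preceq X^\top X\preceq Z^\top Z.$$
By (F3) and (5), this gives the first two properties. It also gives $\operatorname{tr}A(z_-)\le\kappa_1-1-c'$, with $c'>0$ uniform for small $\eta$.

Given $X$, every column of $G$ has covariance at most $A(z_-)\preceq I/(Dz_-)$. Jensen's inequality and the Chevet–Gordon bound [16] give
$$\mathbb E\big[\|G\|\ \big|\ X\big]\le\sqrt{\operatorname{tr}A(z_-)}+\sqrt{\eta d/(Dz_-)} .$$
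Gaussian concentration now gives the third property.

#### 5.5.2 Hiding a matrix

For $V\in\mathcal V$ and a small real $\delta$, put
$$B=\sum_aG_a\big(|\mu_a|I+\mu_aV\big)^{1/2}.$$
Let $\Sigma$ be the covariance, given $G$, of the vector $(w,\ \delta B^\top w+\xi)$, where $w\sim\mathcal N(0,\Theta^{-1})$ and $\xi\sim\mathcal N(0,I_r)$ are independent. Let $\Pi_V$ be the law of $\Sigma$ when (9) is conditioned on $\|G\|^2\le\kappa_1-1$.

We have $\|B\|\le\sqrt2\,\|G\|$. So there is a fixed $\delta_0\in(0,1]$ such that $\Pi_V$ is supported in $\sqrt{\kappa/\kappa_1}\,\mathcal C$ whenever $|\delta|\le\delta_0$. By homogeneity, this fixed rescaling changes only constants in Lemma 1 and (8).

First consider the unconditioned prior. A recording is a pair $(X,Y)$ with $Y\in\mathbb R^{r\times n}$, and the law of $X$ does not depend on $V$. Put $\widetilde W=X^\top X/D$. Given $X$, the matrix $Y$ is centered Gaussian with covariance
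$$I+\delta^2\sum_a\big(|\mu_a|I+\mu_aV\big)\otimes\widetilde W(z_a+\widetilde W)^{-1}\ \succeq\ I.$$
The part depending on $V$ is exactly $\delta^2\,V\otimes\widetilde Wh(\widetilde W)$.

For $x\ge0$ we have $|xh(x)|\le1$. By (10) and Lemma 5, the divergence between the laws of $K$ recordings under any two elements of $\mathcal V$ is at most
$$CKrn\big(K^{-1-\epsilon}+e^{-cd}\big)=o(r^2).$$
By Fano's inequality, every test for $V$ has average error probability $1-o(1)$. Conditioning the prior changes the data law by at most $Ke^{-cd}=o(1)$ in total variation. The same conclusion therefore holds for the laws $\Pi_V$, uniformly in $|\delta|\le\delta_0$.

It remains to separate their references.

#### 5.5.3 Expansion of the reference

The conditioned prior is invariant under $G_a\mapsto OG_aO_a$, for arbitrary orthogonal $O,O_0,\dots,O_L$. Hence $\Pi_V$ is invariant under conjugation by $\operatorname{diag}(O,O')$ whenever the orthogonal matrix $O'$ commutes with $V$. Moreover, the laws $\Pi_V$ are conjugate to one another. It follows that
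$$\overline\Sigma(\Pi_V)=\operatorname{diag}\big(\beta_1(\delta)I_D,\ \beta_2(\delta)I_r+\beta(\delta)V\big),\tag{11}$$
with coefficients that are even in $\delta$ and independent of $V$.

For each $j$, we have $|\beta^{(j)}|\le C_j$ on $[-\delta_0,\delta_0]$. For the one-step reference, this follows from Lemma 1(1). For the exact barycenter, restrict the equation $\mathbb E\,T(S,\Sigma)=I$ to the three-dimensional space of matrices of the form (11). Use their three eigenvalues as coordinates. All derivatives of the equation are bounded by Lemma 1(1). Its $3\times3$ Jacobian in $S$ has eigenvalues bounded away from zero, by Section 5.1. Cramer's rule bounds the inverse, and implicit differentiation gives the claim.

Put $\Phi(t)=B^\top(\Theta+t)^{-1}B$. By invariance, $\mathbb E\Phi(t)$ is a multiple of $I$ plus $H(t)V$, where
$$H(t)=\sum_a\mu_a\,\mathbb E\big[g_a^\top(\Theta+t)^{-1}g_a\big]$$
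and $g_a$ is a column of $G_a$.

For $S=\operatorname{diag}(sI_D,S')$, a Schur complement in (1) shows that the lower-right block of $T(S,\Sigma)$ is
$$\frac1\pi\int_0^\infty\Big[tS'+\big(I+\delta^2\Phi(st)\big)^{-1}\Big]^{-1}\frac{dt}{\sqrt t}.$$
Whether $S$ is the mean or the exact barycenter of $\Pi_V$, we have $S'=I+O(\delta^2)$ and $s=s_0+O(\delta^2)$, for some $s_0\in[1/\kappa,1]$. The block therefore equals
$$S'^{-1/2}+\frac{\delta^2}\pi\int_0^\infty\frac{\Phi(s_0t)}{(1+t)^2}\frac{dt}{\sqrt t}+O(\delta^4).$$
Set $\mathcal H=\pi^{-1}\int_0^\infty H(s_0t)(1+t)^{-2}t^{-1/2}dt$. For the mean, $S'=I+\delta^2\mathbb E\Phi(0)$. Substituting in the two definitions of the reference gives
$$\tfrac12\beta''(0)=\begin{cases}2\mathcal H&\text{for the exact barycenter,}\\ \mathcal H+\tfrac12H(0)&\text{for the one-step reference.}\end{cases}\tag{12}$$

#### 5.5.4 The reference sees $h$ near zero

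**Lemma 7.** *Uniformly in $t\ge0$,*
$$H(t)\ge\frac{c\,\mathbf 1_{t\ge t_0}}{1+t}K^{-\bar\alpha-\epsilon'}-CK^{-\bar\alpha-2\epsilon'}.$$

*Proof.* The quadratic forms defining $H$ lie in $[0,1]$. We may therefore use the unconditioned prior, at a cost of $O(e^{-cd})$. Define the random rational functions
$$s_k(z)=\operatorname{tr}\Big[\big(A(z)(\Theta+t)^{-1}\big)^k\Big],\qquad\chi(z)=\frac1{1+s_1(z)}.$$
We first show that there is a polynomial $\mathcal P$ in $\chi,s_2,s_3,\dots$, depending only on $N$, such that
$$\mathbb E\big[g_a^\top(\Theta+t)^{-1}g_a\big]=\mathbb E\Big[\frac{s_1(z_a)}{1+s_1(z_a)}+\mathcal P(z_a)\Big]+O(D^{-N}).\tag{13}$$
Every monomial of $\mathcal P$ will contain some $s_k$ with $k\ge2$.

*Gaussian integration by parts.* Condition on $X$ and on all columns of $G$ except $g_a$. Write $A=A(z_a)$ and $g_a=A^{1/2}\xi$, with $\xi$ standard. Put
$$Q=A^{1/2}(\Theta+t)^{-1}A^{1/2},\qquad u_k=\xi^\top Q^k\xi .$$
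Then $s_k(z_a)=\operatorname{tr}Q^k$, and the left side of (13) is $\mathbb Eu_1$.

The derivative of $Q$ with respect to $\xi$, in direction $v$, is $-Q(v\xi^\top+\xi v^\top)Q$. Let $\phi$ be a monomial in $\chi,s_2,s_3,\dots$. Integration by parts applied to the vector field $\phi\,Q^k\xi$ gives
$$\mathbb E\big[\phi\,(1+s_1)u_k\big]=\mathbb E\Big[\phi s_k-\phi\sum_{j=2}^ks_ju_{k+1-j}-k\phi u_{k+1}-2\sum_{l\ge1}l\,\frac{\partial\phi}{\partial s_l}\,u_{k+l+1}\Big].\tag{14}$$

Give $s_k$ and $u_k$ weight $k-1$, and give $\chi$ weight zero. We have $\|Q\|\le1/(Dz_-)$ and $0<\chi\le1$. So a term $\psi u_k$ of total weight $w$, with $\psi$ a monomial, has expectation $O(D^{-w})$.

Apply (14) with $\phi=\psi\chi$. It replaces $\psi u_k$ by terms of three kinds:

- a term of weight $w$ with no factor $u_j$;
- terms of weight $w$ with a factor $u_j$, where $j<k$;
- terms of larger weight.

Start from $u_1$ and repeat. After finitely many steps, every term still containing a factor $u_j$ has weight at least $N$. The only term of weight zero is $\chi s_1$. Since $\chi s_1=1-\chi$, the other terms without a factor $u_j$ form a polynomial $\mathcal P$ of the required kind. This proves (13).

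*The main term.* Multiply (13) by $\mu_a$ and sum over $a$. All terms are bounded at the nodes $z_a$, so the complement of (10) contributes $O(e^{-cd})$.

On the event (10), let $(w_j,v_j)$ be orthonormal eigenpairs of $W$. Then $s_1(z)=\int d\varrho(u)/(z+u)$, where $\varrho$ puts at $w_j$ the mass
$$D^{-1}v_j^\top(\Theta+t)^{-1}v_j\in\Big[\frac1{D(\kappa+t)},\ \frac1{D(1+t)}\Big].$$
The kernel of $W$ has dimension at least $D-n\ge cD$. Together with (10), this verifies the assumptions of Lemma 6. That lemma bounds the main term from below.

*The correction.* On the event (10), the function $x\mapsto\mathcal P(-x)$ is holomorphic off $[0,e_+]$ and vanishes at infinity. On $\partial\mathcal U$, the representation in Lemma 6 gives $|\chi(-x)|\le1+1/\varsigma$. We also have $|s_k(-x)|\le D^{1-k}\varsigma^{-k}$ there. Hence $|\mathcal P(-x)|\le C/D$ on $\partial\mathcal U$. By Cauchy's formula and Lemma 5,
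$$\Big|\sum_a\mu_a\mathcal P(z_a)\Big|=\Big|\frac1{2\pi}\oint_{\partial\mathcal U}\mathcal P(-x)\,h(x)\,dx\Big|\le\frac CDK^{-\bar\alpha+\epsilon'}\le CK^{-\bar\alpha-2\epsilon'}.$$
The last step uses $d\ge K^{1/N}=K^{3\epsilon'}$.

The remaining errors are $K^{-1/2}$, $O(D^{-N})$ and $O(e^{-cd})$. Each is $O(K^{-\bar\alpha-2\epsilon'})$. ∎

#### 5.5.5 Choice of $\delta$

By (12) and Lemma 7, $\beta''(0)\ge cK^{-\bar\alpha-\epsilon'}$. Expand $\beta$ to degree $N$ on $[0,K^{-\epsilon}]$. The remainder is $O(K^{-1})$. All norms on polynomials of degree at most $N$ are equivalent, so after rescaling the interval,
$$\max_{0\le\delta\le K^{-\epsilon}}|\beta(\delta)|\ge cK^{-2\epsilon}\beta''(0)-CK^{-1}\ge c'K^{-\bar\alpha-\epsilon'-2\epsilon}.$$
Take a maximizing $\delta$. By (11) and (F4), the references are separated by
$$\Delta\ge c\,|\beta(\delta)|\sqrt{r/d}\ge c'K^{-\alpha-4\epsilon-\epsilon'}\big/\sqrt{\log K}.$$
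Since $\epsilon'\le\epsilon/3$, inequality (8) gives $\mathcal R\ge K^{-\alpha-5\epsilon}$. ∎

### 5.6 Proof of Theorem 2: lower bound for $K>d^N$

Here $1/d\ge K^{-\epsilon}$, so a single spike suffices. We use the usual second-moment computation for covariance testing, as in [18].

Define $\theta_a\in(0,b)$ by $x(\theta_a)=-z_a$. Under $\Pi_\pm$, let $\Sigma=I-\theta vv^\top$, with $v$ uniform on the unit sphere. Independently, let $\theta=\theta_a$ with probability $\frac12\max(\pm\mu_a,0)$, and $\theta=0$ otherwise.

*The laws are indistinguishable.* Put $m_k=\sum_a\mu_a\theta_a^k$ for $k\ge1$. The inverse function $\theta(x)$ is holomorphic off $[\lambda_-,\lambda_+]$, is bounded by $\sqrt\gamma$, and vanishes at infinity. Apply Cauchy's formula to $\theta(x)^k$ and shrink the contour onto that interval. Together with the trivial bound, this gives
$$|m_k|\le\min\big(b^k,\ C\gamma^{k/2}K^{-(1+\epsilon)/2}\big).$$

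Let $\ell_\theta$ be the likelihood ratio of one recording against covariance $I$, averaged over $v$. With rising factorials $(\cdot)_k$,
$$\mathbb E_I[\ell_\theta\ell_{\theta'}]=\mathbb E\big(1-\theta\theta'\langle v,v'\rangle^2\big)^{-n/2}=\sum_{k\ge0}\frac{(n/2)_k(1/2)_k}{k!\,(d/2)_k}(\theta\theta')^k .$$
Both priors give $\theta=0$ probability at least $1/2$. The $\chi^2$ divergence between the two laws of one recording is therefore at most
$$\sum_{k\ge1}\Big(\frac{n+2k}{d+2k}\Big)^km_k^2 .$$
Split the sum at $k_0=\lceil\log K/\log(1/b)\rceil=o(d)$. The first part is at most $K^{-1-\epsilon+o(1)}$, and the second is $O(K^{-2})$. The two laws of $K$ recordings are thus at total variation distance $o(1)$.

*The references are separated.* Put $\tau_\pm=d^{-1}\mathbb E_{\Pi_\pm}\operatorname{tr}\Sigma^{1/2}$ and $M_\pm=d^{-1}\mathbb E_{\Pi_\pm}\operatorname{tr}\Sigma$. By invariance, the exact barycenters are $\tau_\pm^2I$, and the one-step references are $\sqrt{M_\pm}\,\tau_\pm I$. We have $|M_+-M_-|=|m_1|/(2d)\le CK^{-1/2}/d$.

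Apply Lemma 6 to $\varrho=\rho/(1+t)$, which is allowed by (5). By (4), its transform is $s(z_a)=\theta_a/((1-\theta_a)(1+t))$. The scalar case of (1) gives
$$1-\sqrt{1-\theta_a}=\frac1\pi\int_0^\infty\frac{s(z_a)}{1+s(z_a)}\,\frac{dt}{(1+t)\sqrt t}.$$
It follows that
$$\tau_--\tau_+=\frac1{2d}\sum_a\mu_a\big(1-\sqrt{1-\theta_a}\big)\ge\frac cd\,K^{-\bar\alpha-\epsilon'}.$$
For either reference, $\Delta\ge cK^{-\alpha-3\epsilon-\epsilon'}$. Inequality (8) again gives $\mathcal R\ge K^{-\alpha-5\epsilon}$.

Sections 5.5 and 5.6 cover all sufficiently late terms of the sequence. Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

### 5.7 Proof of Corollary 3: bandwise constant spectra

In the real Fourier basis, the covariance of source $k$ is, up to a permutation, $\bigoplus_{j=1}^f\Sigma_{k,j}\otimes I_n$. The data thus form $f$ independent instances of the spatial model, with $d/n=fd/n_\ell$. Both references are computed band by band, and the squared loss is the average of the squared losses of the bands.

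For the upper bound, apply the estimator of Section 5.3 in each band. For the lower bound, note that Sections 5.4–5.6 bound a Bayes risk. Use the corresponding prior independently in each band. The Bayes risk for the squared loss is then that of a single band. ∎
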